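# A Short Convergence Proof for the Event-Triggered Zero-Gradient-Sum Algorithm with Time-Varying Delays and Switching Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-gradient-sum algorithm lets a network minimize a sum of strongly convex, twice continuously differentiable costs. Ye (2022) gave explicit bounds on the trigger gains and on a common time-varying delay under which an event-triggered version converges without Zeno behavior, while the network switches among finitely many strongly connected balanced digraphs. We give a short, self-contained proof under the same bounds. In place of a Lyapunov-Krasovskii functional, it uses the fact that an inscribed polygon is no longer than its curve, and it needs no bound on the derivative of the delay. The statement requires one correction: the parameter in the bounds must dominate the squares of the trigger gains. This is automatic for gains at most 1, and an example shows that the printed statement can fail for larger gains.

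## Keywords

Distributed Convex Optimization, Zero-Gradient-Sum Algorithm, Event-Triggered Communication, Time-Varying Delay, Switching Digraphs, Small-Gain Argument

## 1. Introduction

Many estimation and control tasks in networks require $N$ agents, each knowing one strongly convex cost $f_i:\mathbb R^n\to\mathbb R$, to find

$$x^*=\arg\min_{y\in\mathbb R^n}\sum_{i=1}^N f_i(y) \tag{1}$$

by communicating with their neighbors. In the zero-gradient-sum (ZGS) algorithm of Lu and Tang [1], each agent starts at the minimizer of its own cost. The agents then seek agreement while keeping the sum of their gradients equal to zero.

Chen and Ren [2] studied event-triggered ZGS algorithms on digraphs, and Zhao and Chen [3] added a delay. Guo and Chen [4] treated time-varying delays and switching digraphs with continuous communication. Liu and Xie [5] treated event triggering and time-varying delays on a fixed undirected graph. Ye [6, Theorem 1] combined event triggering, time-varying delays and switching digraphs. Ye's argument, the only one we know for that theorem, differentiates a three-part Lyapunov-Krasovskii functional, bounds the resulting cross terms, and invokes a comparison result from [2].

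This paper makes the following contributions.

1) We prove Ye's theorem, with the correction in 3), by bounding a single scalar signal in $L^2$. The proof uses one elementary Laplacian lemma and no result from [2]-[6].

2) The same proof covers every measurable switching signal and every measurable delay within the stated bound, including the case of equality in that bound.

3) The trigger in [6] contains $\beta_i^2$, whereas the hypotheses are written with $\hat\beta=\max_i\beta_i$. We assume $\hat\beta\ge\max_i\beta_i^2$, which [6, Eq. (29)] uses tacitly, and show that the theorem is false without this assumption.

Several ingredients are known. The function $V$ below is that of Lu and Tang [1]. Expanding its derivative around the broadcast state follows Nowzari and Cortés [7], who also use a Cauchy-Schwarz bound like the one in Lemma 1. Su *et al.* [8] combine passivity with $L^2$ estimates of sampling errors. Small-gain treatments of time-varying delays appear in [9] [10], and decaying trigger thresholds in [11]. What we add is the path-length inequality (11), which controls the sampling error and the delay error together, and the reduction of Ye's conditions to (10).

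Section 2 contains the preliminaries, Section 3 the theorem and its proof, and Section 4 two examples that delimit the statement. Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, and $\|g\|_T=(\int_0^T|g(t)|^2dt)^{1/2}$. Vectors $v_1,\dots,v_N\in\mathbb R^n$ are stacked into $v\in\mathbb R^{Nn}$, on which an $N\times N$ matrix $L$ acts as $L\otimes I_n$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite.

## 2. Problem Description and Preliminaries

A weighted digraph on $N\ge2$ nodes is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Its Laplacian is defined by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. The digraph is *balanced* if each in-degree $\sum_j a_{ij}$ equals the out-degree $\sum_j a_{ji}$. In that case

$$\sum_i(Lv)_i=0,\qquad 2v^TLv=\sum_{i,j}a_{ij}|v_i-v_j|^2. \tag{2}$$

If the digraph is also strongly connected, (2) shows that the kernels of $L$ and $L+L^T$ both consist of the vectors with $v_1=\dots=v_N$. Let $\lambda$ and $\Lambda$ be the smallest positive and the largest eigenvalue of $L+L^T$, and put

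$$\mu=\lambda_{\max}(L^TL),\qquad \varepsilon=\inf\{s: LL^T\le s(L+L^T)\}.$$

**Definition 1.** A $C^2$ function $f:\mathbb R^n\to\mathbb R$ is *strongly convex with parameter* $m>0$ if $\nabla^2f\ge mI_n$ everywhere.

For such a function, $\nabla f$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and

$$f(z)-f(y)-\nabla f(y)^T(z-y)\ge\tfrac m2|z-y|^2,\qquad (\nabla f(z)-\nabla f(y))^T(z-y)\ge m|z-y|^2. \tag{3}$$

**Lemma 1.** *For a strongly connected balanced digraph,*

$$|Lv|^2\le2\varepsilon\,v^TLv\ \text{ for all }v,\qquad 0<\varepsilon\le\min\{\mu/\lambda,\ \Lambda/2,\ \sqrt\mu\}. \tag{4}$$

**Proof.** Since $L\ne0$ and $L+L^T\ge0$, neither $LL^T\le s(L+L^T)$ nor $L^TL\le s(L+L^T)$ holds for $s\le0$. For $s>0$, each says that $L-sI$ has operator norm at most $s$. Thus $\varepsilon$ is the least $s$ such that $|Lv|^2\le2s\,v^TLv$ for all $v$, and it is positive.

It suffices to test this inequality on $v$ orthogonal to the kernel. There $|Lv|^2\le\mu|v|^2\le2(\mu/\lambda)v^TLv$, so $\varepsilon\le\mu/\lambda$.

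Let $D$ be the largest in-degree. Cauchy-Schwarz gives $|(Lv)_i|^2\le D\sum_ja_{ij}|v_i-v_j|^2$, so $\varepsilon\le D$ by (2). As $D$ is a diagonal entry of $L$, we have $D\le\Lambda/2$ and $D\le\sqrt\mu$. ∎

## 3. Main Results

**Assumption 1.** The network at time $t$ is $\mathcal G_{\sigma(t)}$, where $\sigma:[0,\infty)\to\{1,\dots,l\}$ is measurable and each $\mathcal G_k$ is strongly connected and balanced. The quantities of Section 2 for $\mathcal G_k$ are written $L_k,\lambda_k,\Lambda_k,\mu_k,\varepsilon_k$.

**Assumption 2.** Each $f_i$ is $C^2$ and strongly convex with parameter $m_i$. Its minimizer is $x_i^*$, and $m=\min_i m_i$.

Agent $i$ broadcasts its state $x_i$ at times $0=t_0^i<t_1^i<\cdots$. Let $\hat x_i(t)$ be its latest broadcast value, and let $e=\hat x-x$. Given $\beta_i,c,\alpha>0$, the next broadcast occurs at

$$t_{r+1}^i=\inf\left\{t>t_r^i:\ |x_i(t_r^i)-x_i(t)|^2\ge\beta_i^2\,|(L_{\sigma(t)}\hat x(t))_i|^2+c\exp(-2\alpha t)\right\}. \tag{5}$$

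Agents that reach their thresholds together broadcast together. For a gain $\gamma>0$ and a measurable delay $\tau(t)\in[0,d]$, the algorithm of [6] is

$$\dot x_i=-\gamma\,(\nabla^2f_i(x_i))^{-1}w_i,\qquad x_i(0)=x_i^*, \tag{6}$$

where

$$u(t)=\hat x(t-\tau(t)),\qquad w(t)=L_{\sigma(t)}u(t).$$

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. We set $x(t)=\hat x(t)=x(0)$ for $t<0$; Remark 2 covers other initial histories. From (6) and (2),

$$\frac{d}{dt}\nabla f_i(x_i)=-\gamma w_i,\qquad \sum_i\nabla f_i(x_i)=0,\qquad |\dot x|\le\frac\gamma m|w|. \tag{7}$$

Until the next broadcast, $w$ is a known bounded function of time, so integrating the first equation in (7) determines $x$. Since $c>0$, no agent broadcasts twice at one instant. The solution therefore exists on $[0,T_*)$, where $T_*$ is the first accumulation point of broadcast times, or $\infty$ if there is none. *Zeno behavior* means $T_*<\infty$.

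**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\hat\beta\ge\max_i\beta_i^2$ and $h\in[0,1)$. Suppose that, for every graph $\mathcal G_k$,*

$$\hat\beta<\frac{\lambda_k}{2\mu_k(\lambda_k+\Lambda_k)}, \tag{8}$$

$$d\le\frac{m^2(1-h)\left[\lambda_k(1-2\hat\beta\mu_k)-2\hat\beta\Lambda_k\mu_k\right]}{4\varepsilon_km^2(1-h)\lambda_k(1-2\hat\beta\mu_k)+8\gamma^2\mu_k}. \tag{9}$$

*Then algorithm (6) with trigger (5) has no Zeno behavior, and $x_i(t)\to x^*$ for every $i$.*

**Proof.** Put $b=\sqrt{\hat\beta}$, $\kappa=\gamma/m$ and $\varepsilon=\max_k\varepsilon_k$.

*Step 1: the constants.* We claim that

$$b\sqrt{\mu_k}\le\tfrac12\ \text{ for all }k,\qquad \varepsilon(b+2\kappa d)\le\tfrac5{12}. \tag{10}$$

The first bound follows from (8) and $\Lambda_k\ge\lambda_k$. For the second, choose $k$ with $\varepsilon_k=\varepsilon$ and divide the numerator and denominator in (9) by $m^2(1-h)\lambda_k$. The numerator is positive by (8), so (4) and the first bound give

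$$d\le\frac{1-2b^2(\mu_k+\Lambda_k\mu_k/\lambda_k)}{4\varepsilon(1-2b^2\mu_k)+8\kappa^2\mu_k/((1-h)\lambda_k)}\le\frac{1-6\varepsilon^2b^2}{2\varepsilon+8\kappa^2\varepsilon}\le\frac{1-6\varepsilon^2b^2}{8\kappa\varepsilon}.$$

Hence $\varepsilon(b+2\kappa d)\le\frac14+\varepsilon b-\frac32(\varepsilon b)^2\le\frac14+\frac16=\frac5{12}$.

*Step 2: the path-length inequality.* Define

$$R(t)=|e(t-d)|+\int_{t-d}^t|\dot x(s)|\,ds .$$

Fix $t$ and $i$. Consider the curve that runs straight from $\hat x_i(t-d)$ to $x_i(t-d)$ and then follows $x_i$ up to time $t$. Its length is $\ell_i=|e_i(t-d)|+\int_{t-d}^t|\dot x_i|$. For $s\in[t-d,t]$, the point $\hat x_i(s)$ is the value of $x_i$ at the last broadcast of agent $i$ in $(t-d,s]$, or the start of the curve if there is no such broadcast.

The curve therefore visits $u_i(t)$, $\hat x_i(t)$ and $x_i(t)$ in this order, so

$$|u_i-x_i|\le|u_i-\hat x_i|+|e_i|\le\ell_i .$$

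Minkowski's inequality gives $\sum_i\ell_i^2\le R^2$. Squaring and summing over $i$, we obtain

$$|u-x|\le R,\qquad |u-\hat x|^2+|e|^2\le R^2. \tag{11}$$

*Step 3: $R$ is square integrable.* Let $T<T_*$, so that all signals are bounded on $[0,T]$. Below, $C_1$ and $C_2$ do not depend on $T$. By (3),

$$V=\sum_i\left[f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\right]\ge\frac m2\sum_i|x_i-x^*|^2 .$$

By (7) and (2), $\dot V=-\gamma\sum_i(x_i-x^*)^Tw_i=-\gamma x^Tw$. Using (4) and (11),

$$\frac{\dot V}\gamma=-u^TL_\sigma u+(u-x)^Tw\le-\frac{|w|^2}{2\varepsilon}+R|w|\le\varepsilon R^2-\frac{|w|^2}{4\varepsilon}. \tag{12}$$

Since $V\ge0$, integration yields

$$\|w\|_T\le2\varepsilon\|R\|_T+C_1. \tag{13}$$

Put $\eta(t)=\sqrt{Nc}\,\exp(-\alpha t)$. The trigger (5) and the first bound in (10) give

$$|e|\le b|L_\sigma\hat x|+\eta\le b|w|+\tfrac12|u-\hat x|+\eta .$$

Add $|e|$ to both sides. By (11) and Cauchy-Schwarz, $|e|+\frac12|u-\hat x|\le\frac{\sqrt5}2R$, and therefore

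$$|e|\le\tfrac b2|w|+\tfrac{\sqrt5}4R+\tfrac12\eta. \tag{14}$$

The signals $e$ and $\dot x$ vanish at negative times, so a constant delay does not increase their norms $\|\cdot\|_T$. Minkowski's inequality, followed by (7), (14) and (13), gives

$$\begin{aligned}\|R\|_T&\le\|e\|_T+d\|\dot x\|_T\\&\le\left(\tfrac b2+\kappa d\right)\|w\|_T+\tfrac{\sqrt5}4\|R\|_T+\tfrac12\|\eta\|_T\\&\le\left(\varepsilon(b+2\kappa d)+\tfrac{\sqrt5}4\right)\|R\|_T+C_2 .\end{aligned}$$

By (10), the last coefficient is less than $\frac5{12}+\frac9{16}=\frac{47}{48}$. Thus $\|R\|_T\le48C_2$ for all $T<T_*$. It follows from (13) and (7) that $R,w,\dot x\in L^2(0,T_*)$. By (12), $V$ is bounded, and hence so is $x$.

*Step 4: no Zeno behavior.* If $s<t<T_*$ are consecutive broadcast times of agent $i$, then (5), continuity of $x_i$ and Cauchy-Schwarz give

$$c\exp(-2\alpha t)\le|x_i(t)-x_i(s)|^2\le(t-s)\int_0^{T_*}|\dot x|^2. \tag{15}$$

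So broadcasts cannot accumulate at a finite time, and $T_*=\infty$.

*Step 5: convergence.* By (11), $L_\sigma x=w-L_\sigma(u-x)$ lies in $L^2(0,\infty)$. Each of the finitely many $L_k$ vanishes only on agreement vectors, so $|x_i-x_1|$ is at most a constant times $|L_\sigma x|$. Thus $x_i-x_1$ and its derivative lie in $L^2$. Then $|x_i-x_1|^2$ is integrable and has an integrable derivative, so it tends to zero.

The vectors $g_i=\nabla f_i(x_i)-\nabla f_i(x^*)$ are bounded, and they sum to zero by (7) and (1). By (3),

$$m\sum_i|x_i-x^*|^2\le\sum_ig_i^T(x_i-x^*)=\sum_ig_i^T(x_i-x_1)\longrightarrow0 .\qquad∎$$

**Remark 1.** Conditions (8) and (9) are those of [6, Theorem 1], where $\hat\beta=\max_i\beta_i$. That choice is allowed here whenever $\max_i\beta_i\le1$. This in turn follows from (8) as soon as some node of some graph has in-degree at least $\frac12$, since then $\mu_k\ge\frac14$. In particular, no correction is needed for unit weights. For gains of any size, Theorem 1 covers both ways of repairing the printed statement: taking $\hat\beta=\max_i\beta_i^2$, or replacing $\beta_i^2$ by $\beta_i$ in the trigger. The further hypotheses of [6], that $\dot\tau\le h$ and that the Hessians are locally Lipschitz, are not needed.

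**Remark 2.** The initial history is not specified in [6]. Suppose $u$ reads an arbitrary bounded Borel history when $t-\tau(t)<0$, and let $K$ bound the distance of this history from $x(0)$. Keep $e=\dot x=0$ at negative times. By the triangle inequality, (11) holds once $K$ is added to $R$ on $[0,d]$. This only changes $C_2$.

**Remark 3.** The functional in [6] contains the active Laplacian, so it can jump when the graph switches. Its decay coefficient also vanishes when equality holds in (9). Neither difficulty arises above, because $V$ and $R$ contain no Laplacian and the coefficient in Step 3 stays below $47/48$.

## 4. Examples

In both examples $n=1$, $\gamma=1$, $\tau=d=0$ and $f_i(y)=\frac12(y-x_i^*)^2$. With $d=0$, condition (9) follows from (8). Neither example is used in the proof of Theorem 1.

**Example 1 (the printed choice of $\hat\beta$ can fail).** Take two agents on a fixed graph, with $x(0)=(1,-1)$, $a_{12}=a_{21}=1/32$ and $\beta_1=\beta_2=32$. Then $\lambda=\Lambda=1/8$ and $\mu=1/256$. Condition (8) reads $\hat\beta<64$, so it holds for $\hat\beta=\max_i\beta_i$.

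By symmetry $x_2=-x_1$ and $\dot x_1=-\hat x_1/16$. Broadcasts occur when $e_1^2=4\hat x_1^2+c\exp(-2\alpha t)$. Between two broadcasts, $x_1$ therefore travels from $\hat x_1$ through the origin over a distance greater than $2|\hat x_1|$, which takes more than 32 time units. Hence $|x_1|\ge1$ along a sequence of times tending to infinity, although $x^*=0$.

**Example 2 (inter-event times need not have a uniform lower bound).** The proof in [6] announces a constant lower bound on inter-event times, but derives one that depends on time, as (15) does. Under arbitrary switching, a constant bound need not exist.

Take $x(0)=(1,-1,0,0)$, $\beta_i=\sqrt c=10^{-3}$ and $\alpha=3$. Use two undirected graphs with unit weights: $\mathcal G_1$ has edges $13,14,23,24,34$, and $\mathcal G_2$ has edges $13,34,24$. Their Laplacian spectra are $\{0,2,4,4\}$ and $\{0,2,2\pm\sqrt2\}$, so (8) holds with $\hat\beta=10^{-3}$. By symmetry $x=(p,-p,q,-q)$. With $\rho=\exp(-3t)$, equations (5) and (6) give:

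- on $\mathcal G_1$: $\dot p=-2\hat p$ and $\dot q=-4\hat q$, with $|\hat p-p|\le(|p|+\rho)/200$ and $|\hat q-q|\le(|q|+\rho)/200$;
- on $\mathcal G_2$: $\dot p=\hat q-\hat p$ and $\dot q=\hat p-3\hat q$, with both errors at most $(|p|+|q|+\rho)/200$.

Start from any time at which $p\ge\rho$, such as $t=0$, and stay on $\mathcal G_1$. Then $\dot p\ge-2.02p$, so $p/\rho$ increases to infinity, while $q=O(\rho)$. Given a small $\delta>0$, wait at least one time unit, until a time $s$ with $|q(s)|+\rho(s)\le\delta^2p(s)$. Use $\mathcal G_2$ on $[s+\delta,s+2\delta)$ and on $[s+3\delta,s+4\delta)$, and $\mathcal G_1$ otherwise.

On $[s,s+4\delta]$ we have $p/p(s)=1+O(\delta)$ and $q/p(s)=O(\delta)$. So $\dot q/p(s)$ is $O(\delta)$ on $\mathcal G_1$ and within $0.02+O(\delta)$ of 1 on $\mathcal G_2$. At the times $s$, $s+2\delta$ and $s+4\delta$, the graph $\mathcal G_1$ is active, and its error bound places $\hat q/(\delta p(s))$ within $0.1$ of $0$, $1$ and $2$, respectively. Agent 3 has thus broadcast twice within time $4\delta$. Since $p\ge\rho$ still holds at time $s+4\delta$, the construction can be repeated with $\delta\to0$.

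## 5. Conclusion

For strongly convex $C^2$ costs and finitely many strongly connected balanced digraphs, Ye's conditions, with $\hat\beta$ bounding the squared trigger gains, imply the two inequalities (10). A path-length estimate then shows that the errors caused by sampling and delay are square integrable. Convergence to the minimizer and the absence of Zeno behavior both follow from this estimate, with no restriction on how fast the delay varies or the graph switches.
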